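# The Cost of Ignoring Heading: Sharp Safety Margins for Quadrotors with Bounded Thrust and Body Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-attitude controllers ignore a quadrotor's heading, which does not enter its translational dynamics. We show that this has an exact price in worst-case safety. The inputs are a specific thrust in $[0,F]$, with $F$ above gravity, and a body rate of norm at most $\Omega$. Guarantees must hold from every initial attitude. For all such $F$ and $\Omega$, we determine the displacement that continuous control can guarantee in an arbitrary commanded direction: one flip is lost if the heading is used, and two if it is not. We then treat position constraints with compact smooth boundary, at initial speeds below a conservative geometric threshold. As $\Omega\to\infty$, the least safe velocity margin over the point-mass braking limit is asymptotic to $k(\pi-1)F/\Omega$. Here $k=1$ for arbitrary controllers and $k=2$ for continuous ones. For continuous reduced-attitude controllers $k=4$, unless every boundary component is a torus, in which case $k=2$. Smooth memoryless safety filters, with solutions defined for all time, approach the constants for both continuous classes.

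## I. Introduction

Safety specifications for quadrotors are usually written for the center of mass. A common approach encodes them in a desired vector field by means of control barrier functions (CBFs) [2], and then transfers the guarantee to the vehicle by tracking [3].

Mirtaba and Cohen [1] carry out this transfer with reduced-attitude controllers, which steer the thrust direction and disregard the heading. Their guarantees assume unconstrained inputs, and hold for as long as the solution avoids the controller's singularities. Two questions remain. How much of the translational safe set can a vehicle with bounded inputs retain at every attitude? And is anything lost by disregarding the heading?

Backup controllers give sufficient conditions for safety under input bounds [4]. Shi, Wen and Liu [5] give a necessary one: in a horizontal encounter at closing speed $v$, a body-rate limit $\Omega$ can add at least $\pi v/(2\Omega)$ to the stopping distance. This bound does not distinguish between classes of controllers.

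Topology does distinguish between them. Continuous feedback cannot globally stabilize an attitude [6], whereas hybrid feedback can [7], and there are Brockett-type necessary conditions for safety [8], [9]. These results do not say how much clearance continuity costs. Farber's topological complexity [10] counts the continuous rules that a motion planner needs, and [11] relates it to path length. We use Farber's cup-product argument to count the flips that a single trajectory can be forced to make.

In this paper, we make three contributions.

1. For every thrust limit above gravity and every rate limit, we find the exact displacement that continuous controllers can guarantee, with and without the heading. This gives a collision criterion for any closed constraint set (Theorems 1 and 2).
2. For compact smooth boundaries, small enough initial speeds and large $\Omega$, we construct smooth safety filters that respect the input bounds and work from every attitude for all time (Theorems 3 and 4).
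3. In the same regime, we prove that the least margins for arbitrary, continuous and continuous reduced-attitude controllers are asymptotically in the ratio $1:2:4$. The ratio is $1:2:2$ exactly when every boundary component is a torus (Theorem 5).

## II. Preliminaries and Problem Formulation

We write $b_3=(0,0,1)$, $s_+=\max\{s,0\}$ and $\operatorname{unit}(z)=z/\|z\|$. For $\alpha\ne\beta$, $S(s;\alpha,\beta)$ is a smooth monotone step in $s$. It equals $0$ at $\alpha$ and $1$ at $\beta$, is constant on either side of the interval between them, and has slope at most $2/|\beta-\alpha|$ in magnitude. We set
$$c:=\int_0^\pi\big(1-(\cos\theta)_+\big)\,d\theta=\pi-1 .$$

### A. Full Quadrotor Model

As in [1], the angular velocity is an input. With the thrust normalized by the mass,
$$\dot p=v,\qquad \dot v=Tn+\mathbf g,\qquad \dot R=R[\omega]_\times,\qquad n:=Rb_3, \tag{1}$$
where $R\in\mathrm{SO}(3)$ and $\mathbf g=-gb_3$. Inputs are *admissible* if $0\le T\le F$ and $\|\omega\|\le\Omega$. We assume $F>g>0$.

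A translational state $x=(p,v)$ has the ballistic arc $y_x(t):=p+tv+\frac12t^2\mathbf g$. A trajectory starting from $x$ departs from this arc by
$$I(t):=p(t)-y_x(t)=\int_0^t(t-s)T(s)n(s)\,ds. \tag{2}$$

### B. Reduced Attitude Representation

The reduced attitude is $n\in S^2$. Any tangent velocity with $\|\dot n\|\le\Omega$ is realized by $\omega=R^\top(n\times\dot n)$.

**Definition 1.** Let $K$ be a set of translational states. A *controller on $K$* assigns to each initial state $(x,R)\in K\times\mathrm{SO}(3)$ an admissible trajectory on $[0,\infty)$. It is

- *continuous* if $(p,v,n)(t)$ is jointly continuous in $(x,R,t)$;
- *reduced* if it is continuous and $(p,v,n)(t)$ depends on $R$ only through $Rb_3$;
- *safe* for a closed set $\mathcal C\subset\mathbb R^3$ if $p(t)\in\mathcal C$ along all these trajectories.

Every locally Lipschitz admissible feedback with complete solutions gives a continuous controller. It may be time-varying, or have internal states that are initialized continuously. Both designs in [1] compute $T$ and $\dot n$ without the heading, so they are of the reduced type wherever they are defined.

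### C. The Braking Reserve

Let $d$ be the signed distance to $\Sigma:=\partial\mathcal C$, positive inside $\mathcal C$. For $p\in\operatorname{int}\mathcal C$, define
$$E(x):=\min_{t>0}\frac{\varphi_x(t)}{t},\qquad \varphi_x(t):=d(y_x(t))+\tfrac12Ft^2. \tag{3}$$
Since $\varphi_x(t)\ge d(p)-\|v\|t+\frac12(F-g)t^2$, the minimum is attained and $E$ is continuous.

If $E(x)<0$, then (2) shows that collision is unavoidable, even if the thrust could be turned instantly. For a flat wall with normal $\nu=\nabla d$,
$$E=\nu^\top v+\sqrt{2(F+\nu^\top\mathbf g)\,d},$$
which is the usual braking CBF [12]. Thus $E$ measures the approach speed held in reserve.

### D. Problem Formulation

Fix a speed bound $V>0$ and let
$$K_\eta:=\{x:\ p\in\operatorname{int}\mathcal C,\ \|v\|\le V,\ E(x)\ge\eta\}.$$
This set contains the graph of every desired vector field $v_{\rm d}$ with $\|v_{\rm d}\|\le V$ and $E(p,v_{\rm d}(p))\ge\eta$.

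Let $\eta_{\rm any}$, $\eta_{\rm cont}$ and $\eta_{\rm red}$ be the infima of those $\eta\ge0$ for which $K_\eta$ has a safe controller that is, respectively, arbitrary, continuous or reduced. Our objectives are to determine these margins and to approach the last two by smooth feedback.

## III. Limits of Continuous Control

The results of this section hold for every $\Omega>0$ and at every speed.

### A. Forced Flips

Suppose the thrust points opposite to a given direction at times $t_1,\dots,t_j$. Then its angle to that direction at time $s$ is at least
$$\Theta(s):=\max\{0,\ \pi-\Omega|s-t_1|,\dots,\pi-\Omega|s-t_j|\}.$$
For $j=1,2$, define
$$J_j(\tau):=\min_{t_1,\dots,t_j\in[0,\tau]}F\int_0^\tau(\tau-s)\big(\cos\Theta(s)\big)_+\,ds. \tag{4}$$
Allowing all real $t_i$ gives the same minimum, since clipping $t_i$ to $[0,\tau]$ can only increase $\Theta$ there.

A full flip forfeits the impulse $2cF/\Omega$. Hence
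$$\tfrac12F\tau^2-\frac{2jcF}{\Omega}\tau\ \le\ J_j(\tau)\ \le\ \tfrac12F\tau^2-\frac{2jcF}{\Omega}\Big(\tau-\frac{j\pi}{\Omega}\Big). \tag{5}$$
The left inequality always holds. The right one holds for $\Omega\tau\ge2j\pi$, by taking $t_i=(2i-1)\pi/\Omega$.

Below, $M$ is a closed connected oriented surface and $q\mapsto x_q=(p_q,v_q)$ is a continuous map from $M$ to $K$.

**Lemma 1.** *Let $\tau>0$.*

*(a) Fix a continuous controller, a state $x\in K$, and a null-homotopic map $\mu:\mathrm{SO}(3)\to S^2$. Then $\mu(R)^\top I(\tau)\le J_1(\tau)$ for some initial attitude $R$.*

*(b) Fix a reduced controller. Let $\mu:M\times S^2\to S^2$ be homotopic to $(q,n)\mapsto\nu(q)$, where $\deg\nu\neq0$. Then $\mu(q,n)^\top I(\tau)\le J_2(\tau)$ for some initial state $(x_q,n)$.*

*Proof.* Let the times $t_i$ attain the minimum in (4). By (2), it suffices to find one initial state with $n(t_i)=-\mu$ for every $i$. As a map of the initial state, $n(t_i)$ is homotopic to $n(0)$. Also, two maps into $S^2$ that are nowhere antipodal are homotopic.

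(a) If $n(t_1)\neq-\mu$ everywhere, then $R\mapsto Rb_3$ is null-homotopic. This is false: the map is a circle bundle, so it induces an isomorphism onto $\pi_3(S^2)\cong\mathbb Z$.

(b) We use the zero-divisor argument of [10]. Let $\gamma$ generate $H^2(S^2;\mathbb Z)$ and set
$$\xi:=1\times\gamma-\nu^*\gamma\times1\in H^2(M\times S^2;\mathbb Z).$$
Then $\xi=n(t_i)^*\gamma-\mu^*\gamma$, so $\xi$ vanishes on the open set $O_i:=\{n(t_i)\ne-\mu\}$. It therefore lifts to $H^2(M\times S^2,O_i)$, and $\xi^2$ lifts to $H^4(M\times S^2,O_1\cup O_2)$. But $\xi^2=-2\,\nu^*\gamma\times\gamma\ne0$. Hence $O_1\cup O_2\ne M\times S^2$. ∎

**Theorem 1.** *Let $\mathcal C$ be any closed set and let $\tau>0$.*

*(a) If $\operatorname{dist}(y_x(\tau),\mathcal C)>J_1(\tau)$ for some $x\in K$, then no continuous controller on $K$ is safe.*

*(b) Suppose that $\operatorname{dist}(y_{x_q}(\tau),\mathcal C)>J_2(\tau)$ for all $q\in M$, and that $q\mapsto\operatorname{unit}(p_q-y_{x_q}(\tau))$ is defined and has nonzero degree. Then no reduced controller on $K$ is safe.*

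*Proof.* Suppose the controller is safe. For the states in question, $y_x(\tau)\notin\mathcal C$ and $p(t)\in\mathcal C$. So
$$\mu_t:=\operatorname{unit}(p(t)-y_x(\tau)),\qquad 0\le t\le\tau,$$
is a homotopy of maps of the initial state. The map $\mu_0$ is constant in case (a), and is the given map of nonzero degree in case (b).

Apply Lemma 1 to $\mu_\tau=\operatorname{unit}(I(\tau))$. Some trajectory has $\|I(\tau)\|\le J_j(\tau)$, with $j=1$ in case (a) and $j=2$ in case (b). For that trajectory $p(\tau)\notin\mathcal C$, a contradiction. ∎

**Remark 1.** The proof uses only (2), continuity, $0\le T\le F$ and $\|\dot n\|\le\Omega$. It therefore applies to moment-level models that respect these bounds, whatever their yaw rate.

### B. Dipole Controllers

We approach these limits with the classical dipole field, whose orbits are circles through the target. Let $\theta(m)$ be the angle between $m\in S^2$ and $b_3$. For $\rho\in(0,1)$, set
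$$L(m):=1-m_3\,S(m_3;0,\rho^2)\in[0,1].$$

**Lemma 2.** *There are a smooth vector field $X$ on $S^2$ with $\|X\|\le1$, and a smooth function $\Psi:S^2\to[0,2c]$, such that:*

*(a) each solution of $\dot m=X(m)$ satisfies $\theta(m(t))\le\max\{\rho,\ \pi-|t-t_1|\}$ for some $t_1\in\mathbb R$ and all $t$;*

*(b) $\nabla\Psi^\top X\le2\rho^2-L$ everywhere;*

*(c) $\Psi\le c$ on a half great circle joining $-b_3$ to $b_3$.*

*Proof.* Pull back a constant planar field by stereographic projection from $b_3$, and normalize it. This gives a smooth unit field $Y$ on $S^2\setminus\{b_3\}$ whose orbits are circles through $b_3$.

On such a circle, of Euclidean radius $\alpha\le1$, measure arclength $s$ from the point farthest from $b_3$. Then
$$2\sin\frac\theta2=\|m-b_3\|=2\alpha\cos\frac{s}{2\alpha}\le2\cos\frac s2,$$
so $\theta\le\pi-|s|$. Set $X:=S(\theta;\rho/2,\rho)Y$. The part of each circle with $\theta>\rho$ is at most one arc, and is traversed at unit speed. This proves (a).

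Let $\ell:=1-(m_3)_+$. Then $L\le\ell+\rho^2$ everywhere, and $\ell\le\rho^2/2$ where $\theta\le\rho$. Choose a smooth $\tilde\ell$ with $(\ell-\rho^2)_+\le\tilde\ell\le\ell$ that vanishes where $\theta\le\rho$.

Let $\Psi_0(m)$ be the integral of $\tilde\ell$ along the forward $Y$-orbit of $m$. It is smooth off $b_3$, because in stereographic coordinates it integrates a smooth compactly supported function along parallel rays. The bound $\theta\le\pi-|s|$ gives $\Psi_0\le2c$. It also gives $\Psi_0\le c$ on the returning half of the great-circle orbit.

The function $\Psi:=S(\theta;\rho/4,\rho/2)\Psi_0$ is smooth and satisfies $\nabla\Psi^\top X=-\tilde\ell$. This proves (b) and (c). ∎

**Theorem 2.** *Let $K$ be nonempty, let $\nu:K\to S^2$ be continuous, and let $\varepsilon>0$. There are a continuous controller (for $j=1$) and a reduced controller (for $j=2$) all of whose trajectories satisfy*
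$$\nu(x)^\top I(t)\ge J_j(t)-\varepsilon t^2\qquad\text{for all }t\ge0. \tag{6}$$
*No continuous controller guarantees more than $J_1(t)$ at any $t>0$. If $q\mapsto\nu(x_q)$ has nonzero degree for some family $x_q$ in $K$, then no reduced controller guarantees more than $J_2(t)$.*

*Proof.* The last two claims are Lemma 1 with $\mu=\nu$. For the first, hold $\nu=\nu(x)$ at its initial value and apply $T=F\,S(n^\top\nu;0,\rho^2)$.

For $j=1$, put $m=R^\top\nu$ and $\omega=\Omega X(m)\times m$. Then $\dot m=m\times\omega=\Omega X(m)$.

For $j=2$, choose frames $Q_\pm(\nu)\in\mathrm{SO}(3)$ with $Q_\pm b_3=\nu$, continuous for $\nu\ne\mp b_3$ (compare [13]). Apply $\dot n=\Omega\,QX(Q^\top n)$, with $Q=Q_+$ before the time $(1+\nu_3)/(1-\nu_3)\in[0,\infty]$ and $Q=Q_-$ afterwards. As $\nu\to-b_3$, the duration of the first phase tends to zero. As $\nu\to b_3$, the second phase starts beyond any fixed horizon. The controller is therefore continuous. In each phase, $m=Q^\top n$ obeys $\dot m=\Omega X(m)$.

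In both cases $m_3=n^\top\nu$. By Lemma 2(a), the angle between $n(s)$ and $\nu$ is at most $\max\{\rho,\Theta(s)\}$ for some real $t_1,\dots,t_j$. Thus $Tn^\top\nu\ge F(\cos\Theta)_+-2F\rho^2$. This gives (6) once $F\rho^2\le\varepsilon$. ∎

### C. A Separation for Every Vehicle

Let $\nu(q)$ be the unit normal, pointing into $\mathcal C$, of a smooth compact component of $\Sigma$. For $\tau>0$ and $0\le\eta<F\tau/2$, define *approach states* $x_q$ by their ballistic arcs:
$$y_{x_q}(t)=q+\big(\tfrac12F\tau^2-(F\tau-\eta)t\big)\nu(q)+\tfrac12(t-\tau)^2\mathbf g. \tag{7}$$
Then $y_{x_q}(\tau)=q-D\,\nu(q)$, where $D:=\frac12F\tau^2-\eta\tau$. Moreover,
$$p_q-y_{x_q}(\tau)=(F\tau-\eta)\tau\,\nu(q)+\tfrac12\tau^2\mathbf g .$$
The first term is the longer one, so the direction of this vector is homotopic to the Gauss map $\nu$. The degree of the Gauss map is, up to sign, half the Euler characteristic. It is therefore nonzero unless the component is a torus.

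**Corollary 1.** *Let $\Omega\tau>4\pi$ and*
$$\frac{2cF}{\Omega}<\eta<\frac{4cF}{\Omega}\Big(1-\frac{2\pi}{\Omega\tau}\Big).$$
*Let $\mathcal C$ be the complement of an open ball of radius at least $D$. Then the states (7) have a safe continuous controller, but no safe reduced controller.*

*Proof.* By (5), $D>J_2(\tau)\ge0$. So $\eta<F\tau/2$, and Theorem 1(b) applies. By (5)–(7), the controller of Theorem 2 with $j=1$ gives
$$\nu(q)^\top(p(t)-q)\ge\Big(\eta-\frac{2cF}\Omega\Big)t+\tfrac12(F-g)(t-\tau)^2-\varepsilon t^2 .$$
For small $\varepsilon$ this is positive for all $t\ge0$, so the vehicle never crosses the tangent plane at $q$. ∎

For example, the corollary applies with $F=15\ \mathrm{m/s^2}$, $\Omega=20\ \mathrm{rad/s}$, $\tau=1$ s, $\eta=4$ m/s and a ball of radius $4$ m.

## IV. Safety-Critical Control

The controllers of Theorem 2 remember their initial state and push in one direction forever. We now construct memoryless safety filters for general smooth constraints.

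**Assumption 1.** The set $\mathcal C$ is a closed domain whose boundary $\Sigma$ is a nonempty compact smooth surface. Fix a tubular radius $r>0$, so that on $\{|d|\le r\}$ nearest boundary points are unique, $d$ is smooth and $\|\nabla^2d\|\le1/r$, and so that $d(q+s\nabla d(q))=s$ for $q\in\Sigma$ and $|s|\le r$. Set
$$a:=\min\{g,F-g\},\quad \delta:=\frac a{100F},\quad W:=\frac{10V}{\delta^2},\quad U:=3W,\quad \bar t:=\frac{4U}a,\quad \Lambda:=F\bar t^{\,2}.$$
We assume that $V$ is small enough that $\Lambda\le\delta r/20$.

The last condition bounds $V^2/r$ by a constant depending only on $F$ and $g$. We have not optimized it. We will use $\delta\le1/200$, $U\bar t\le\Lambda/8$ and $2U^2/r\le a\delta$. Constants in $O(\cdot)$ are independent of $\Omega$.

### A. The Safety Filter

Write $u:=\nabla d(p)^\top v$. Suppose $0\le d(p)\le\Lambda$, $\|v\|\le U$ and $|t|\le\bar t$. Then $\|\dot y_x(t)\|\le F\bar t$ and $\|y_x(t)-p\|\le\Lambda$, so
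$$\tfrac a2\le\varphi_x''=\dot y_x^\top\nabla^2d\,\dot y_x+\nabla d^\top\mathbf g+F\le3F. \tag{8}$$
Since $\varphi_x'(0)=u$, the function $\varphi_x'$ has a unique zero $\tau_0\in(-\bar t,\bar t)$, which is smooth in $x$. Define the *braking direction* $\nu_0(x):=\nabla d(y_x(\tau_0))$. It satisfies $\|\nu_0-\nabla d(p)\|\le\Lambda/r\le\delta$.

**Lemma 3.** *Let $p\in\operatorname{int}\mathcal C$ and $\|v\|<U$.*

*(a) If $d(p)\le\Lambda$, then $u\ge E-\sqrt{6Fd(p)}$.*

*(b) If $0<E\le V$, then $d(p)\le\Lambda/4$, $u\le E$, and $E$ is smooth near $x$. Along (1),*
$$\dot E\ge E/\bar t-F+Tn^\top\nu_*, \tag{9}$$
*where $\nu_*$ is a unit vector with $\|\nu_*-\nu_0\|=O(E)$. If also $u\ge-3V$, then $d(p)\le d_0:=16V^2/a$.*

*Proof.* (a) By (8), $E\le d/t+u+3Ft/2$ for $0<t\le\bar t$. Take $t=\sqrt{2d/(3F)}$.

(b) Whenever $E<U$, a minimizer $\tau_*$ in (3) satisfies $d+a\tau_*^2/2<2U\tau_*$. Hence $\tau_*<\bar t$ and $d<2U\bar t\le\Lambda/4$. The minimizer is a zero of $t\varphi_x'-\varphi_x$, whose derivative $t\varphi_x''$ is positive on $(0,\bar t)$. So $\tau_*$ is unique, and both $\tau_*$ and $E$ are smooth near $x$. Also $E=\varphi_x'(\tau_*)\ge u$.

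Put $\nu_*:=\nabla d(y_x(\tau_*))$. Differentiating (3) at the minimizer gives
$$\dot E=\frac{\nu_*^\top\big(v+\tau_*(Tn+\mathbf g)\big)}{\tau_*}=\frac E{\tau_*}-F+Tn^\top\nu_*,$$
which implies (9). By (8), $|\tau_*-\tau_0|\le2E/a$, so $\|\nu_*-\nu_0\|=O(E)$. Finally, (8) gives $d\le(E-u)\tau_*-a\tau_*^2/4\le(E-u)^2/a$, which proves the last claim. ∎

We bound the speed by confining $v$ to a tube around a vector field that points away from $\Sigma$. Set
$$w(p):=W\,S(d;r,r/2)\,\nabla d,\qquad N:=\|w-v\|,\qquad e:=\operatorname{unit}(w-v).$$
Here and below, a product is extended by zero where one of its cutoff factors vanishes. Define
$$\mathcal D:=\{x:\ p\in\operatorname{int}\mathcal C,\ E>0,\ N<W+3V\},\qquad \mathcal A:=\{x\in\mathcal D:\ N>W-2V\}.$$
On $\mathcal D$ we have $\|v\|<U$. Where $d\le r/2$, we have $W-u=\nabla d^\top(w-v)\le N$. Lemma 3 therefore gives
$$x\in\mathcal D,\ E\le V\quad\Longrightarrow\quad -3V<u\le V,\quad d\le d_0,\quad x\in\mathcal A. \tag{10}$$

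On $\mathcal A$, define a target direction and a backup thrust by
$$\mu:=\operatorname{unit}\big(\lambda\nu_0+(1-\lambda)e\big),\qquad \lambda:=S(d;2d_0,d_0)\,S(u;2V,V),\qquad T_{\rm b}:=F\,S(n^\top\mu;0,\rho^2).$$
Where $\lambda>0$,
$$e^\top\nabla d=\frac{W-u}{N}\ge1-\frac{5V}W=1-\frac{\delta^2}2 .$$
There $e$ and $\nu_0$, and hence $\mu$, lie within $\delta$ of $\nabla d$. It follows that $\|\mu-e\|\le2\delta$ throughout $\mathcal A$. By (10), $\mu=\nu_0$ where $E\le V$. The derivative of $\mu$ is bounded, because $\mu$ extends smoothly to the closure of $\mathcal A$ and equals $-\operatorname{unit}(v)$ where $d\ge r$.

Write $L:=1-T_{\rm b}n^\top\mu/F$. This agrees with $L(m)$ whenever $m_3=n^\top\mu$. Under the backup thrust, $\|\dot w\|\le2U^2/r\le a\delta$ gives
$$\dot N=e^\top(\dot w-T_{\rm b}n-\mathbf g)\le g\mu_3-F(1-L)+a/10 .$$
Consequently,
$$\dot N\le-\tfrac a2+FL\cdot\mathbf 1_{\{\mu_3>-4/5\}}. \tag{11}$$
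Thus, when $\mu$ points nearly downward, gravity reduces $N$ at any attitude.

Fix $\varepsilon\in(0,1)$ and set
$$\rho:=\frac1{\Omega\bar t},\qquad \Omega':=\frac\Omega{1+\varepsilon},\qquad \eta_0:=\frac{\varepsilon F}\Omega,\qquad \eta_1:=\frac{2c(1+\varepsilon)^2F}\Omega+2\eta_0 .$$
We say that *a dipole acts* on a time interval if, throughout it, $x\in\mathcal A$, $T=T_{\rm b}$, and $n^\top\mu=m_3$ for one solution of $\dot m=\Omega'X(m)$.

**Lemma 4.** *For all large $\Omega$, the following hold on any interval of length $\Delta$ on which a dipole acts.*

*(a) $\int L\,dt\le2c/\Omega'+2\rho^2\Delta$.*

*(b) If $\eta_0\le E\le2\eta_1$ on the interval, then the barrier function*
$$B:=E-\frac{(1+\varepsilon)^2F}{\Omega}\,\Psi(m) \tag{12}$$
*is increasing. In particular, $E$ falls by at most $\eta_1-2\eta_0$.*

*Proof.* Lemma 2(b) gives $\dot\Psi\le\Omega'(2\rho^2-L)$, and (a) follows by integration.

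For (b), we have $\mu=\nu_0$, and so $\|T_{\rm b}n/F-\nu_0\|^2\le2L$. With $s:=\|\nu_*-\nu_0\|=O(1/\Omega)$,
$$\frac{T_{\rm b}\,n^\top\nu_*}F\ge1-L-\sqrt{2L}\,s-\frac{s^2}2\ge1-(1+\varepsilon)L-\frac{s^2}\varepsilon .$$
Substitute this into (9). The terms in $L$ cancel in $\dot B$, leaving $\dot B\ge\eta_0/\bar t-O(\Omega^{-2})>0$. ∎

Like the barriers in [1], (12) subtracts an attitude penalty from a translational quantity. The geometric penalty in [1] is stationary at the inverted attitude. All critical points of $\Psi$ lie within $O(\rho)$ of the target attitude.

Given a smooth admissible nominal feedback $k_{\rm nom}$, a margin $\eta\in\{\eta_1,2\eta_1\}$ and a backup rate $\omega_{\rm b}$, we blend as in [4]:
$$(T,\omega)=\sigma k_{\rm nom}+(1-\sigma)(T_{\rm b},\omega_{\rm b}),\qquad \sigma:=S(E;\eta,\eta+\eta_0)\,S(N;W+2V,W+V). \tag{13}$$
For large $\Omega$, the support of $1-\sigma$ in $\mathcal D$ lies in $\mathcal A$. So (13) is smooth and admissible on $\mathcal D\times\mathrm{SO}(3)$ whenever the backup is smooth and admissible over $\mathcal A$.

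The filter leaves $k_{\rm nom}$ unchanged wherever $\|v\|\le V$ and $E\ge\eta+\eta_0$. Nominal trajectories that track a vector field within this region are therefore unaffected.

To prove safety, it suffices to show that solutions from $K_\eta$ satisfy
$$E>\eta_0,\qquad N<W+\tfrac52V \tag{14}$$
for as long as they exist. Indeed, Lemma 3(a) then gives $d(p(t))\ge\min\{d(p(0)),\eta_0^2/(6F)\}$. On bounded time intervals the solution stays in a compact subset of $\mathcal D\times\mathrm{SO}(3)$, so it exists for all time.

### B. Safety with the Full Attitude

Set
$$m:=R^\top\mu,\qquad \omega_{\rm b}:=\big(\Omega'X(m)-R^\top\dot\mu\big)\times m, \tag{15}$$
where $\dot\mu$ is computed with the thrust $T_{\rm b}$.

**Theorem 3.** *Let Assumption 1 hold and fix $\varepsilon\in(0,1)$. For all large $\Omega$, the filter (13), (15) with $\eta=\eta_1$ is smooth and admissible on $\mathcal D\times\mathrm{SO}(3)$. Every solution from $K_{\eta_1}\times\mathrm{SO}(3)$ exists and satisfies $p(t)\in\operatorname{int}\mathcal C$ for all $t\ge0$.*

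*Proof.* Since $\dot\mu=O(1)$, we have $\|\omega_{\rm b}\|\le\Omega$ for large $\Omega$. When $\sigma=0$, we have $\dot m=m\times\omega_{\rm b}+R^\top\dot\mu=\Omega'X(m)$, so a dipole acts.

Suppose $E$ reaches $\eta_0$ for the first time. Since the last time that $E=\eta_1$, a dipole has acted and $E$ has fallen by $\eta_1-\eta_0$. This contradicts Lemma 4(b).

Suppose $N$ reaches $W+\frac52V$. Initially $N\le W+V$, so there is a last earlier time at which $N=W+2V$. Let $\Delta$ be the time since then. By (11) and Lemma 4(a),
$$\tfrac V2\le-\tfrac a2\Delta+\frac{2cF}{\Omega'}+2F\rho^2\Delta .$$
For large $\Omega$ this fails for every $\Delta\ge0$. Hence (14) holds. ∎

**Remark 2.** One controller state removes any need for yaw actuation. Apply the filter to the virtual frame $\tilde R=R\exp(\psi[b_3]_\times)$, and let $\tilde\omega$ be its command. Rotate $(\tilde\omega_1,\tilde\omega_2)$ through $\psi$ to obtain $(\omega_1,\omega_2)$, and set $\omega_3=0$, $\dot\psi=\tilde\omega_3$ and $\psi(0)=0$. This produces the same $(p,v,n)$. The advantage thus comes from knowing the heading.

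### C. Safety with the Reduced Attitude

Without the body frame, the dipole must be oriented by a frame $Q(x)\in\mathrm{SO}(3)$ with $Qb_3=\mu$. We combine three such frames.

On each component of $\Sigma$ that is not a torus, choose a point $q_i$ with $\nabla d(q_i)=-b_3$. Either a highest or a lowest point of the component has this property. Let $z(p)$ be the distance from $p$ to the set of these points, with $z=\infty$ if there are none. Then
$$z\le5\Lambda\quad\Longrightarrow\quad\|\nabla d+b_3\|\le\delta. \tag{16}$$

Tori and punctured closed orientable surfaces are parallelizable. So there is a smooth $P:\Sigma\setminus\{q_i\}\to\mathrm{SO}(3)$ with $Pb_3=\nabla d$. Extend $P$ constantly along normals. Let $\operatorname{Rot}(\alpha,\beta)$ be the minimal rotation taking a unit vector $\alpha$ to a unit vector $\beta\neq-\alpha$. Define
$$Q_0:=\operatorname{Rot}(b_3,\mu),\qquad Q_1:=\operatorname{Rot}(\nabla d,\mu)\,P,\qquad Q_2:=\operatorname{Rot}(-b_3,\mu)\operatorname{diag}(1,-1,-1).$$
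These will serve away from $\Sigma$, near $\Sigma$, and near the points $q_i$, respectively. Each gives a tangent vector
$$f_i:=\dot Q_iQ_i^\top n+\Omega'Q_iX(Q_i^\top n),$$
where $\dot Q_i$ is computed with the thrust $T_{\rm b}$. If $T=T_{\rm b}$ and $\dot n=f_i$, then a dipole acts with $m=Q_i^\top n$.

We pass from $Q_0$ to $Q_1$ across spheres that are too curved for a moving vehicle to follow. Cover $\{0\le d\le d_0\}$ by finitely many balls of radius $r_0:=V^2/(2F)$, with centers $o_k$ in that set. For a number $h\in(0,r_0/4)$, chosen below independently of $\Omega$, let
$$\zeta(p):=1-\prod_kS(\|p-o_k\|;r_0,r_0+h).$$
Then $\zeta=1$ where $0\le d\le d_0$, and $\zeta=0$ where $d\ge2d_0$. Define the weights
$$\begin{aligned}
\kappa_*&:=S(z;4\Lambda,3\Lambda)\,S(E;\eta_1,\eta_1+\eta_0),\\
\kappa_0&:=(1-\zeta)\,S(\mu_3;-0.95,-0.9),\\
\kappa_1&:=\zeta\,S(u;W/2,W/5)\,(1-\kappa_*)\,S(z;\Lambda/2,\Lambda),\\
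\kappa_2&:=\zeta\,S(u;W/2,W/5)\,\kappa_*,
\end{aligned}$$
and the backup rate
$$\omega_{\rm b}:=R^\top\big(n\times(\kappa_0f_0+\kappa_1f_1+\kappa_2f_2)\big). \tag{17}$$
The resulting $\dot n$ depends only on $(p,v,n)$.

**Theorem 4.** *Let Assumption 1 hold and fix $\varepsilon\in(0,1)$. Let $\eta=\eta_1$ if every component of $\Sigma$ is a torus, and $\eta=2\eta_1$ otherwise. There is $h>0$ such that, for all large $\Omega$, the filter (13), (17) is smooth and admissible on $\mathcal D\times\mathrm{SO}(3)$. Every solution from $K_\eta\times\mathrm{SO}(3)$ exists and satisfies $p(t)\in\operatorname{int}\mathcal C$ for all $t\ge0$. If the nominal $T$ and $\dot n$ are independent of the heading, the resulting controller is reduced.*

*Proof.* We check admissibility and then the two inequalities in (14).

*Step 1: admissibility.* On the support of $\kappa_0$, we have $\mu_3\ge-0.95$. On the supports of $\kappa_1$ and $\kappa_2$, we have $d\le2d_0$ and $u\le W/2$, so $\mu^\top\nabla d>0$. For $\kappa_1$, the nearest boundary point is at distance at least $\Lambda/2-2d_0>0$ from every $q_i$. For $\kappa_2$, (16) gives $\mu_3\le\delta$.

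Hence each $Q_i$ is smooth on the support of $\kappa_i$, with $\dot Q_i=O(1)$. Since $\kappa_0+\kappa_1+\kappa_2\le1$, we get $\|\omega_{\rm b}\|\le\Omega'+O(1)\le\Omega$.

*Step 2: the reserve.* Suppose $E$ first reaches $\eta_0$ at time $t''$, and let $t'$ be the last earlier time with $E=\eta$. On $[t',t'']$, we have $\sigma=0$ and (10) holds. If all components are tori, then $\kappa_1=1$ on this interval, contradicting Lemma 4(b).

Otherwise $\eta=2\eta_1$. At times in $[t',t'']$ with $z\le5\Lambda$, (16) and $T_{\rm b}n^\top\mu\ge0$ give
$$\dot u=v^\top\nabla^2d\,v+\nabla d^\top(T_{\rm b}n+\mathbf g)\ge-a\delta-\delta F+g(1-\delta)\ge a/2 .$$
Since $-3V<u\le V$, a subinterval on which $z\le5\Lambda$ lasts at most $8V/a$. During it, $p$ travels at most $8UV/a\le\Lambda/4$. There are two cases.

- If $z(t')\le2\Lambda$, then $z\le3\Lambda$ on all of $[t',t'']$. So $\kappa_2=1$ from $t'$ until $E$ first reaches $\eta_1+\eta_0$.
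- If $z(t')>2\Lambda$, then $z\ge\Lambda$ on all of $[t',t'']$. So $\kappa_1=1$ from the last time with $E=\eta_1$ until $t''$.

In either case, $E$ falls by $\eta_1-\eta_0$ while a dipole acts. This contradicts Lemma 4(b).

*Step 3: the speed.* Suppose $N$ rises from $W+2V$ to $W+\frac52V$ over an interval of length $\Delta$ on which $N\ge W+2V$. On this interval $\sigma=0$ and $\|v\|\ge2V$. In view of (11), we bound $F\int L\,dt$ over the times with $\mu_3>-4/5$. We divide these times into three classes.

(i) *Times at which $\big|\|p-o_k\|-r_0\big|<2h$ for some $k$.* While $\|p-o_k\|\le2r_0$, the function $\frac12\|p-o_k\|^2$ has second derivative at least $4V^2-4Fr_0=2V^2$. This bound holds throughout any time window of length $r_0/(2U)$ in which $p$ meets the $k$th shell.

On the shell, the function takes values in an interval of length $4r_0h$. By strong convexity, $p$ spends time at most $4\sqrt{r_0h}/V$ in the shell during that window. Summing over windows and over $k$ bounds the total time by a constant times $\sqrt h\,(1+\Delta)$. The constant is independent of $h$ and $\Omega$. Since $L\le1$, we can fix $h$ so that this class contributes at most $V/8+a\Delta/8$.

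(ii) *Times at which $d\le2d_0$ and $u>W/10$.* Consider the window of length $W/(60F)$ following such a time. The vehicle travels less than $\Lambda$ in it, and $\dot u\ge-3F$, so $u\ge W/20$ throughout. It therefore spends time at most $40d_0/W$ in $\{d\le2d_0\}$ during the window. Covering these times by successive windows, the contribution is at most
$$\frac{40Fd_0}W\Big(1+\frac{60F\Delta}W\Big)=0.64\,\delta V+3.84\,\delta^3F\Delta\le\frac V8+\frac{a\Delta}8 .$$

(iii) *All remaining times.* Here $\zeta$ is identically $0$ or identically $1$ within distance $h$ of $p$. If $\zeta=0$, then $\kappa_0=1$. If $\zeta=1$, then $u\le W/10$, so $\mu^\top\nabla d\ge0.89$. Together with $\mu_3>-4/5$ and (16), this forces $z>5\Lambda$, so $\kappa_1=1$.

In both cases, the conditions that make the weight equal to $1$ hold with a fixed margin. The rates of $p$, $u$ and $\mu$ are $O(1)$. So the weight remains $1$ for a further time $h'>0$ that is independent of $\Omega$, or until the interval ends. This class is thus covered by at most $1+\Delta/h'$ nonoverlapping intervals on which a dipole acts. By Lemma 4(a), it contributes $O(1/\Omega)(1+\Delta)$.

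Integrating (11) now gives
$$\tfrac V4+\tfrac a4\Delta\le O(1/\Omega)(1+\Delta).$$
For large $\Omega$ this fails for every $\Delta\ge0$. Hence (14) holds. ∎

### D. The Sharp Margins

**Theorem 5.** *Under Assumption 1, as $\Omega\to\infty$,*
$$\eta_{\rm any}\sim\frac{(\pi-1)F}\Omega,\qquad \eta_{\rm cont}\sim\frac{2(\pi-1)F}\Omega,$$
*and*
$$\eta_{\rm red}\sim\begin{cases}2(\pi-1)F/\Omega&\text{if every component of }\Sigma\text{ is a torus},\\[2pt] 4(\pi-1)F/\Omega&\text{otherwise.}\end{cases}$$
*The asymptotics of $\eta_{\rm cont}$ and $\eta_{\rm red}$ are unchanged if only smooth time-invariant state feedback is allowed.*

*Proof.* *Upper bounds.* For $\eta_{\rm cont}$ and $\eta_{\rm red}$, apply Theorems 3 and 4 with $k_{\rm nom}=0$. Let $\Omega\to\infty$ and then $\varepsilon\to0$.

For $\eta_{\rm any}$, start in $K_{\eta'}$, where $\eta':=c(1+\varepsilon)^2F/\Omega+2\eta_0$. If $E\ge\eta_1$ initially, use Theorem 3. Otherwise, apply its filter to $R\exp(\psi[b_3]_\times)$. Choose the constant $\psi$ so that $m(0)$ lies on the half circle of Lemma 2(c), which gives $\Psi(m(0))\le c$. By the monotonicity of (12), $E$ cannot reach $\eta_0$ before it reaches $\eta_1$. The rest of the proof of Theorem 3 is unchanged.

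*Lower bounds.* Fix $\tau:=V/(F+g)$ and a component of $\Sigma$. It suffices to consider $0\le\eta<F\tau/2$. The states (7) have $\|v_q\|\le V$. We have $F\tau^2/2<r$, and $d(q+s\nu(q))\ge s$ for all $s\le r$. Since $d$ is 1-Lipschitz,
$$\varphi_{x_q}(t)-\eta t\ge\tfrac12(F-g)(t-\tau)^2\qquad(t\ge0).$$
Thus $x_q\in K_\eta$. Also, $\operatorname{dist}(y_{x_q}(\tau),\mathcal C)=D=\frac12F\tau^2-\eta\tau$.

Take $j=1$ for a safe continuous controller. Take $j=2$ for a safe reduced controller and a component that is not a torus. Theorem 1 gives $D\le J_j(\tau)$. For large $\Omega$, (5) then gives
$$\eta\ge\frac{2jcF}\Omega\Big(1-\frac{j\pi}{\Omega\tau}\Big).$$
Since $\eta_{\rm red}\ge\eta_{\rm cont}$, this proves the lower bounds for both continuous classes.

Finally, consider an arbitrary safe controller. We may assume $\eta\le cF/\Omega$. Start at one state $x_q$ with $n(0)=-\nu(q)$. As $\Omega\to\infty$, the point $y_{x_q}(\tau)$ tends to $q-\frac12F\tau^2\nu(q)$. The only point of $\mathcal C$ within distance $\frac12F\tau^2$ of this limit is $q$.

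Since $\|I(\tau)\|\le\frac12F\tau^2$ and $p(\tau)\in\mathcal C$, it follows that $\operatorname{unit}(I(\tau))\to\nu(q)$, uniformly over such controllers. The angle between $n(t)$ and $I(\tau)$ is therefore at least $\pi-o(1)-\Omega t$. By (2),
$$\tfrac12F\tau^2-\eta\tau=D\le\|I(\tau)\|\le\tfrac12F\tau^2-\big(c-o(1)\big)\frac{F\tau}\Omega .$$
Hence $\eta\ge(c-o(1))F/\Omega$. ∎

**Remark 3.** At a vertical wall, a reserve of $kcF/\Omega$ corresponds to an extra clearance of $k(\pi-1)v/\Omega$ at closing speed $v$, to first order. The lower bound in [5] has the constant $\pi/2$ in place of $k(\pi-1)$. All the margins here are worst-case quantities. In particular, the filter of Theorem 4 needs the second half of its margin only near the points $q_i$. Theorem 1(b) shows that no reduced design can eliminate such exceptional approaches.

## V. Conclusion

The heading of a quadrotor does not affect its translational dynamics, but it affects what continuous control can guarantee. A continuous controller can be forced into one flip, and one that ignores the heading can be forced into two. The resulting displacement bounds are exact for every vehicle of the form (1). For compact smooth boundaries, small enough speeds and large rate limits, ignoring the heading asymptotically doubles the necessary margin unless the boundary consists of tori. Sharp margins at higher speeds, and matching constructions under moment limits, remain open.
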